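# Bootstrap Model Averaging with Infinitely Many Replications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap model averaging defines its weights through a bootstrap expectation. It computes them from $B$ resamples of size $m$, redrawing any resample with a singular design. We ask whether the computed criterion approximates the one that defines the method. When the number of regressors $k$ grows in proportion to the sample size $n$, the answer changes at a sharp threshold. The threshold is $k/n\approx0.299$ for $m=n$ and $k/n\approx0.167$ for the recommended $m=n/2$, less than half the ratios at which resampled designs become singular. Above it, the ideal criterion contains an exponentially large penalty on the largest model, whose weight tends to zero even when it is the only correct model. We find the number of replications at which this penalty appears and derive its limiting distribution for Gaussian data. We also prove that requiring one more distinct observation in each resample removes it. The same threshold governs the pairs bootstrap estimate of the mean squared error of least squares.

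## 1. Introduction

Frequentist model averaging combines candidate estimators with weights chosen from the data. Buckland et al. (1997) obtained weights from information criteria, Hansen (2007) and Wan et al. (2010) from Mallows' criterion, and Hansen and Racine (2012) from the jackknife. Song, Zou and Wan (2024) extended the bootstrap model selection of Shao (1996) to bootstrap model averaging (BTMA). Their criterion is the bootstrap expectation of the squared error, on the full sample, of an average of models fitted to resampled pairs.

Like other bootstrap methods, BTMA has two versions. Its theory concerns the exact expectation, which we call the *ideal* criterion, and assumes that the eigenvalues of the resampled Gram matrix are bounded away from zero. Its algorithm averages $B$ replications and only checks that this matrix is invertible. For a fixed dataset, the law of large numbers connects the two. It does not say how large $B$ must be, or whether the limit is worth reaching.

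It is well known that rare resamples can spoil bootstrap moments; see Ghosh et al. (1984) and Hahn and Liao (2021). In regression they are usually removed at the outset. Gonçalves and White (2005) modified the estimator on ill-conditioned resamples. In the proportional regime, El Karoui and Purdom (2018) computed the bootstrap variance for resampling weights bounded away from zero, and Clarté et al. (2024) analyzed regularized estimators. Liang and Ma (2026) showed that rare, nearly singular designs can dominate the variance of a generative bootstrap. These results do not describe the unmodified pairs bootstrap conditioned only on invertibility.

We describe it here, for general continuous designs and arbitrary sets of candidate submodels. Uniformly in the weights, the criterion is a bounded regular part plus a penalty $\omega_M^2W_B$ on the weight of the largest model. The penalty comes from resamples with exactly $k$ distinct observations. We determine its exponential order for every growth rate of $B$. This gives a critical ratio $\kappa_c$, below which all large $B$ give the same criterion. Above $\kappa_c$, increasing $B$ can move the weight of the only correct model from one to zero.

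The closest mathematical work concerns the worst-conditioned square submatrix of a tall random matrix. Shmalo (2026) found its exponential rate for Gaussian matrices. Yang, Wen and Shmalo (2026) and Wen, Häggblom and Yang (2026) extended this to independent entries with bounded densities. The entropy term in our threshold is their exponent. We need a counting version of their result, which we prove for dependent regressors, and we must also control all other resamples. Our limiting distribution uses an identity conjectured by Drton and Xiao (2016) and proved by Pillai and Meng (2016).

Sections 2 and 3 define the model and the criteria. Section 4 establishes the threshold, its effect on the weights, and the remedy. Section 5 derives the limiting distribution. Section 6 gives numerical values and Section 7 concludes. Proofs are in the Appendix.

## 2. Model Framework and Estimation

Let $(y_i,x_i)$, $i=1,\dots,n$, be i.i.d. with $x_i\in\mathbb R^k$. Their law may depend on $n$. Write $Y=(y_1,\dots,y_n)^\top$, $X=(x_1,\dots,x_n)^\top$ and $\mu=E(Y\mid X)$. For a set $S$ of observations, $X_S$ and $Y_S$ denote the corresponding rows. Matrix norms are operator norms.

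There are $M\ge2$ candidate models, given by distinct nonrandom subsets of the regressors. Model $q$ restricts the coefficient vector to a subspace $V_q$ of dimension $k_q\ge1$. Model $M$ uses all regressors, so $k_q<k_M=k$ for $q<M$. Fitted values are unchanged by an invertible linear transformation of $x_i$ with the matching transformation of the $V_q$. We use this to normalize $E(x_ix_i^\top)=I_k$.

Let $\hat\mu_q$ be the least squares fit of model $q$, and let $\mathbf H_n=\{\omega\in[0,1]^M:\sum_q\omega_q=1\}$, with vertices $\omega_q^0$. The averaging estimator and its loss are
$$\hat\mu(\omega)=\sum_{q=1}^M\omega_q\hat\mu_q,\qquad L_n(\omega)=\|\hat\mu(\omega)-\mu\|^2 .$$

## 3. Bootstrap Weighting

### 3.1 Ideal and Monte Carlo criteria

Draw $m$ pairs with replacement, and write $P_*$ and $E_*$ for probability and expectation over this draw. Let $\pi_i$ be the multiplicity of observation $i$, and put
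$$\Pi=\mathrm{diag}(\pi_1,\dots,\pi_n),\qquad S^*=\{i:\pi_i>0\},\qquad D=|S^*|.$$
Let $\tilde\Theta_q$ minimize $\sum_i\pi_i(y_i-x_i^\top\theta)^2$ over $V_q$, and set $\tilde\mu_q=X\tilde\Theta_q$. Define
$$\ell(\omega)=\frac1n\Big\|Y-\sum_q\omega_q\tilde\mu_q\Big\|^2,\qquad \ell_q=\ell(\omega_q^0).$$

For the continuous designs considered below, almost surely, the resampled Gram matrix of model $q$ is invertible exactly when $D\ge k_q$. Algorithm 1 of Song et al. (2024) therefore redraws until $D\ge k$. Let $E_B$ denote the average over $B$ independent accepted resamples, and let $E_\infty=E_*(\,\cdot\mid D\ge k)$. The criterion and the weights are
$$\Gamma_B(\omega)=E_B\,\ell(\omega),\qquad \hat\omega_B\in\arg\min_{\omega\in\mathbf H_n}\Gamma_B(\omega),\qquad 1\le B\le\infty .$$
The number $B$ may depend on $n$.

### 3.2 Saturated resamples and the critical ratio

Call a resample *saturated* if $D=k$. Define
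$$W_B=E_B\big[\ell_M1\{D=k\}\big],\qquad p=P_*(D=k\mid D\ge k),\qquad N=\binom nk .$$
On a saturated resample the largest model interpolates the data, whatever the multiplicities. Hence
$$W_B=\sum_{|S|=k}f_S\,\ell_S,\qquad f_S=E_B1\{S^*=S\},\qquad \ell_S=\frac1n\|Y-XX_S^{-1}Y_S\|^2. \tag{1}$$
For $B=\infty$ we have $f_S=p/N$.

Suppose that $m/n\to\rho$. A typical resample then contains about $\bar\kappa n$ distinct observations, where $\bar\kappa=1-e^{-\rho}$. Let $h(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$. For $0<\kappa\le\bar\kappa$, put
$$J(\kappa)=\rho-\rho\log\rho-h(\kappa)-\min_{z>0}\{\kappa\log(e^z-1)-\rho\log z\},$$
and set $J(0)=\infty$. Lemma 1 shows that $h$ and $J$ are the exponential rates of $N$ and $1/p$. It also shows that
$$h(\kappa_c)=J(\kappa_c) \tag{2}$$
has a unique solution $\kappa_c=\kappa_c(\rho)$ in $(0,\bar\kappa)$.

The reason for (2) is as follows. Each $\ell_S$ has a tail of order $t^{-1/2}$, so the largest of the $N$ values is about $N^2$. This value has weight $p/N$ in (1), which suggests $W_\infty\approx Np$.

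## 4. Theoretical Properties

We use the following conditions, in which $K\ge1$ is a constant.

**Condition (C.1).** $m/n\to\rho\in(0,\infty)$ and $k/n\to\kappa\in[0,\bar\kappa)$.

**Condition (C.2).** $E(x_ix_i^\top)=I_k$ and $\|X\|=O_p(\sqrt n)$.

**Condition (C.3).** For all $t>0$ and all nonparallel unit vectors $u,v$,
$$P(|u^\top x_i|\le t)\le Kt,\qquad P(|u^\top x_i|\le t,\ |v^\top x_i|\le t)\le \frac{Kt^2}{\sin(u,v)},$$
where $\sin(u,v)=\{1-(u^\top v)^2\}^{1/2}$.

**Condition (C.4).** $Ey_i^2\le K$, and the conditional density of $y_i$ given $x_i$ is bounded by $n^K$.

Under Condition (C.1), a redraw is needed only with exponentially small probability. Conditions (C.2) and (C.3) hold for centered isotropic log-concave regressors, with or without an intercept, as verified at the end of the Appendix. In particular they hold for Gaussian designs. Condition (C.4) allows heteroskedasticity and misspecification of every candidate model.

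Put $d_n=\lceil n(\kappa+\bar\kappa)/2\rceil$ and define the regular part of the criterion by
$$\Gamma^\circ(\omega)=E_\infty\big[\ell(\omega)1\{D\ge d_n\}\big].$$
By Lemma 3, the resamples retained in $\Gamma^\circ$ satisfy an eigenvalue bound of the kind assumed by Song et al. (2024).

**Theorem 1.** *Suppose that Conditions (C.1)–(C.4) hold and $B/\log M\to\infty$. Then $\sup_\omega\Gamma^\circ(\omega)=O_p(1)$ and*
$$\sup_{\omega\in\mathbf H_n}\frac{|\Gamma_B(\omega)-\Gamma^\circ(\omega)-\omega_M^2W_B|}{1+\omega_MW_B^{1/2}}\stackrel{p}{\longrightarrow}0 .$$
*For $B=\infty$, this supremum is $O_p(e^{-cn})$ for some $c>0$.*

*Proof.* See the Appendix.

Thus the ill-conditioned resamples act through the single number $W_B$. The next theorem gives its size.

**Theorem 2.** *Suppose that Conditions (C.1)–(C.4) hold and $n^{-1}\log B\to b\in[0,\infty]$.*

*(i) If $\kappa<\kappa_c$ or $b<2J(\kappa)$, then $W_B=O_p(e^{-cn})$ for some $c>0$.*

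*(ii) If $\kappa>0$ and $b>J(\kappa)$, then*
$$\frac1n\log W_B\stackrel{p}{\longrightarrow}\min\{h(\kappa)-J(\kappa),\ b-2J(\kappa)\}.$$
*In particular, $W_B$ grows exponentially if $\kappa>\kappa_c$ and $b>2J(\kappa)$.*

*Proof.* See the Appendix.

Below $\kappa_c$, which includes every $k=o(n)$, discarding the resamples with $D<d_n$ changes the ideal criterion by an exponentially small amount. Above $\kappa_c$ there are three stages, on the exponential scale. Saturated resamples first occur when $B$ is about $1/p$. They dominate the criterion once $B$ exceeds $1/p^2$. The criterion then grows linearly in $B$ until $B$ reaches $N/p$.

**Remark 1.** We have $\Gamma_B(\omega_M^0)=n^{-1}\|Y-\hat\mu_M\|^2+n^{-1}E_B\|\tilde\mu_M-\hat\mu_M\|^2$. The last term is the pairs bootstrap estimate of the mean squared error of least squares. For the ordinary bootstrap, its ideal value therefore explodes once $k/n$ exceeds $0.299$, although a typical resample remains well conditioned up to $0.632$.

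We next describe the weights.

**Theorem 3.** *Suppose that the assumptions of Theorems 1 and 2 hold.*

*(i) If $\kappa<\kappa_c$ or $b<2J(\kappa)$, then $\Gamma^\circ(\hat\omega_B)=\min_{\omega\in\mathbf H_n}\Gamma^\circ(\omega)+o_p(1)$.*

*(ii) If $\kappa>\kappa_c$ and $b>2J(\kappa)$, then $\hat\omega_{B,M}=O_p(W_B^{-1/2})$ and*
$$\Gamma^\circ(\hat\omega_B)=\min_{\omega\in\mathbf H_n:\ \omega_M=0}\Gamma^\circ(\omega)+o_p(1).$$

*Proof.* See the Appendix.

In case (ii), BTMA behaves as if the largest model were not a candidate. The resulting loss ratio can be unbounded.

**Corollary 1.** *Suppose that Conditions (C.1)–(C.3) hold, $\kappa>\kappa_c$, and $V_1\subset\dots\subset V_M$. Let $y_i=x_i^\top\theta+\sigma_n\epsilon_i$, where $\epsilon_i$ is independent of $x_i$ and has a fixed law with mean zero, variance one and a bounded density. Assume that $\|\theta\|=O(1)$, $\mathrm{dist}(\theta,V_{M-1})\ge c_0>0$ and $1/n\le\sigma_n\to0$.*

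*(i) If $\log B=o(n)$, then $\hat\omega_{B,M}\to_p1$ and $L_n(\hat\omega_B)/n=O_p(\sigma_n^2)$.*

*(ii) If $B=\infty$, or more generally $b>2J(\kappa)$, then $\hat\omega_{B,M}\to_p0$ and $n/L_n(\hat\omega_B)=O_p(1)$.*

*Proof.* See the Appendix.

This does not contradict the optimality theorem of Song et al. (2024), whose conditions exclude this regime.

That paper also mentions a second way to treat singular resamples, which is to substitute the full-sample estimator. We apply it model by model. Let $\check\Gamma(\omega)=E_*\ell(\omega)$, with $\tilde\mu_q$ replaced by $\hat\mu_q$ whenever $D<k_q$, and let $\check\omega$ minimize $\check\Gamma$. The next theorem shows that this rule extends the problem to every model above the threshold, and gives a rule that removes it.

**Theorem 4.** *Suppose that Conditions (C.1)–(C.4) hold.*

*(i) Let the models be nested, with $k_1\le(\kappa_c-\varepsilon)n$ for a fixed $\varepsilon>0$. Then, for some $c>0$,*
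$$\sum_{q:\ k_q\ge(\kappa_c+\varepsilon)n}\check\omega_q=O_p(e^{-cn}).$$
*Moreover, $\check\Gamma=\Gamma^\circ+o_p(1)$ uniformly over weights supported on $\{q:k_q\le(\kappa_c-\varepsilon)n\}$.*

*(ii) Let $\Gamma_B^+$ be the criterion obtained by redrawing until $D\ge k+1$. If $B/\log M\to\infty$, with $B=\infty$ allowed, then $\sup_\omega|\Gamma_B^+(\omega)-\Gamma^\circ(\omega)|\to_p0$.*

*Proof.* See the Appendix.

One additional distinct observation therefore reconciles the ideal and Monte Carlo criteria over the whole range $\kappa<\bar\kappa$. No tuning constant is needed.

## 5. Asymptotic Distribution

For Gaussian data we can identify the law of the penalty, with no restriction on $B$ or on $m\ge k$. Define
$$\Lambda_B=\Big(\sum_{|S|=k}f_S^{1/2}\Big)^2 .$$
This quantity depends only on the resampling indices, so it can be computed without the data.

**Theorem 5.** *Let $y_i=x_i^\top\theta+e_i$, where $x_i$ is centered Gaussian with nonsingular covariance and $e_i\sim N(0,\sigma^2)$ is independent of $x_i$. Suppose that $k\to\infty$, $n-k\to\infty$ and $m\ge k$. Then, for any sequence $1\le B\le\infty$ and conditionally on $\Lambda_B>0$,*
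$$\frac{W_B}{\sigma^2k(1-k/n)\Lambda_B}\stackrel{d}{\longrightarrow}\frac1{\chi_1^2}.$$
*Here $\Lambda_\infty=Np$. If $Bp\to\infty$ and $Bp/N\to0$, then $\Lambda_B/(Bp^2)\to_p1$.*

*Proof.* See the Appendix.

The limit is the Lévy distribution, so even at $B=\infty$ the penalty does not concentrate. Theorem 5 also locates the threshold when the resample is much smaller than the sample.

**Corollary 2.** *In Theorem 5, let $\sigma$ be fixed and $k/n\to0$. Then*
$$\log W_\infty=(2k-m)\log(n/k)+O_p(k).$$

*Proof.* See the Appendix.

In this regime the critical resample size is $2k$, twice the size needed to fit the model.

## 6. Numerical Illustration

Solving (2) gives the following values.

| Resample size | Critical ratio $\kappa_c$ | Singularity ratio $\bar\kappa$ |
|---|---|---|
| $m=n/2$ | 0.167 | 0.393 |
| $m=n$ | 0.299 | 0.632 |
| $m=2n$ | 0.502 | 0.865 |

The first simulation of Song et al. (2024) includes the case $n=50$, $m=25$, $k=11$, which lies above the threshold. There $p\approx4.0\times10^{-7}$ and $Np\approx1.5\times10^4$. A run with $B=500$ meets a saturated resample with probability about $2\times10^{-4}$. In contrast, the scale of $W_\infty$ in Theorem 5 is about $1.3\times10^5\sigma^2$.

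The effect can also arise at ordinary values of $B$. Their crime data have $k=16$ and training samples as small as $n=33$. If $m=\lfloor n/2\rfloor$ were used there, then $p=1$ and $\Lambda_B\approx B$ for any practical $B$. These figures are evaluations of the formulas above and are only indicative, since Theorem 5 is asymptotic and assumes a centered Gaussian design.

## 7. Conclusion

The Monte Carlo and ideal BTMA criteria agree below the ratio $\kappa_c$. Above it, they differ by an exponentially large penalty, and the ideal criterion discards the largest model. In that range, the algorithm's good behavior depends on $B$ being too small to reveal the penalty. Requiring $k+1$ distinct observations removes the discrepancy. Our conditions exclude discrete regressors, for which exact singularity competes with near singularity, and the threshold for such designs remains open.

## Appendix: Proofs of Lemmas and Theorems

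Conditions (C.1)–(C.4) are in force up to the proof of Theorem 5. For fixed $A\ge1$, let
$$\mathcal E=\{\|X\|\le A\sqrt n,\ \|Y\|\le A\sqrt n\}.$$
Since $\liminf_nP(\mathcal E)\to1$ as $A\to\infty$, it suffices to argue on $\mathcal E$ for each $A$. We call an event $F$ *typical* if $P(\mathcal E\setminus F)=o(1/n)$. Positive constants $C,c$ do not depend on $n$, and $n$ is taken large.

The projection of $x_i$ on a fixed subspace again satisfies Conditions (C.2)–(C.4). For a set $T$ of $k-1$ observations, $v_T$ denotes a unit vector orthogonal to the rows of $X_T$.

**Lemma 1.** *(i) $P_*(D<d_n)\le e^{-cn}$.*

*(ii) $n^{-1}\log N\to h(\kappa)$ and $n^{-1}\log p\to-J(\kappa)$.*

*(iii) The function $h-J$ is strictly concave on $(0,\bar\kappa]$ and has a unique zero $\kappa_c<\bar\kappa$. It is negative to the left of $\kappa_c$ and positive to the right.*

*Proof.* We have $E_*D/n\to\bar\kappa$, and changing one draw changes $D$ by at most one. The bounded differences inequality gives (i). In particular, $P_*(D\ge k)\to1$.

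The first limit in (ii) follows from Stirling's formula. The bound
$$P_*(D=k)\le N(k/n)^m \tag{A.1}$$
gives the second when $\kappa=0$.

Let $\kappa>0$. The number of surjections from $m$ draws onto $k$ observations is $m!$ times the coefficient of $z^m$ in $(e^z-1)^k$. Hence, for every $z>0$,
$$P_*(D=k)=N\,\frac{m!}{n^m}\,\frac{(e^z-1)^k}{z^m}\,P(\zeta_1+\dots+\zeta_k=m),$$
where the $\zeta_j$ are independent Poisson$(z)$ variables conditioned to be positive. Choose $z$ so that $E\zeta_1=z/(1-e^{-z})=m/k$. Since $\rho/\kappa>1$, this $z$ converges to the minimizer in the definition of $J$. The last probability is of order $n^{-1/2}$ by the local limit theorem, and (ii) follows.

Finally, $h-J$ equals $2h$ plus a minimum of affine functions of $\kappa$, so it is strictly concave. By (A.1) it is at most $2h(\kappa)+\rho\log\kappa$, which tends to $-\infty$ as $\kappa\to0$. At $\kappa=\bar\kappa$ the minimizer is $z=\rho$, which gives $J(\bar\kappa)=0<h(\bar\kappa)$. This proves (iii). ∎

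**Lemma 2.** *There are nonnegative functions of $X$, denoted $U_S$ for $|S|\ge k$ and $\bar U_S$ for $|S|=k$, with the following properties. On $\mathcal E$, every resample with support $S$ satisfies $\ell_q\le U_S$ whenever $k_q<|S|$, and $\ell_M\le\bar U_S$ if $|S|=k$. Moreover,*
$$EU_S^\alpha\le n^{C_\alpha}\quad(0<\alpha<1),\qquad E\bar U_S^\alpha\le n^{C_\alpha}\quad(0<\alpha<1/2).$$

*Proof.* Suppose that $\|X_S\theta\|\ge t\|\theta\|$ on $V_q$. Then $t\|\tilde\Theta_q\|\le\|\Pi^{1/2}X\tilde\Theta_q\|\le\|\Pi^{1/2}Y\|$. On $\mathcal E$ this gives
$$\ell_q\le2A^2\big(1+t^{-2}\,Y^\top\Pi Y\big)\le n^C(1+t^{-2}). \tag{A.2}$$

We use the negative second moment identity (Tao and Vu, 2010, Lemma A.4). For a matrix of full row rank, it states that the sum of the inverse squared singular values equals $\sum_j\delta_j^{-2}$, where $\delta_j$ is the distance from row $j$ to the span of the other rows.

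*The case $|S|=k$, $q=M$.* Condition (C.3) gives $P(\delta_j\le r)\le Kr$, so $E\delta_j^{-2\alpha}\le C_\alpha$ for $\alpha<1/2$. Take $\bar U_S=n^C(1+\sum_j\delta_j^{-2})$.

*The case $|S|\ge k+1$.* Choose $T\subset S$ of size $k-1$ and two further elements $i,j\in S$. Let $\tau$ be the smallest nonzero singular value of $X_T$, with $\tau=\infty$ if $T$ is empty. Let $\beta^2=(v_T^\top x_i)^2+(v_T^\top x_j)^2$.

Write a unit vector as $\theta=av_T+w$ with $w\perp v_T$, and put $t=\|X_S\theta\|$. Then $\|w\|\le t/\tau$ and $|a|\beta\le t+\|X\|\,\|w\|$. Since $|a|+\|w\|\ge1$, on $\mathcal E$ we obtain
$$t^{-1}\le(1+A\sqrt n)(1+\beta^{-1})(1+\tau^{-1}).$$
Condition (C.3) gives $P(\beta\le r\mid X_T)\le K^2r^2$. Each row distance in $X_T$ is the length of a two-dimensional projection, so it is at most $r$ with probability at most $Kr^2$. Thus, for $\alpha<1$,
$$E(\beta^{-2\alpha}\mid X_T)\le C_\alpha,\qquad E\tau^{-2\alpha}\le C_\alpha k.$$
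Take $U_S=n^C(1+\beta^{-2})(1+\tau^{-2})$.

*The case $|S|=k$, $q<M$.* The space $V_q$ lies in one of the $k$ hyperplanes obtained by omitting one regressor. Apply the preceding case, in dimension $k-1$, to the projection of $x_i$ on each of these hyperplanes. Let $U_S$ be the sum of the $k$ resulting bounds. ∎

**Lemma 3.** *For some $\eta>0$, it is typical that $\|X_S\theta\|\ge\eta\sqrt n\,\|\theta\|$ for all $\theta$ and all $S$ with $|S|\ge d_n$.*

*Proof.* We use the standard tensorization and net argument; see Rudelson and Vershynin (2008). If $P(|\xi|\le t)\le Kt$ for all $t$, then $Ee^{-\xi^2/t^2}\le Kt$. For $r\ge\delta n$ independent variables of this kind, Markov's inequality gives
$$P\Big(\sum_{j=1}^r\xi_j^2\le\eta^2n\Big)\le\big(eK\eta/\sqrt\delta\big)^r. \tag{A.3}$$

Fix $\delta>0$ with $d_n-k\ge\delta n$. Take an $\eta$-net of the unit sphere with at most $(3/\eta)^k$ points. If the assertion fails on $\mathcal E$, then $\|X_Su\|\le(1+A)\eta\sqrt n$ for some net point $u$ and some $S$ of size $d_n$. By (A.3), this has probability at most
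$$2^n(3/\eta)^k(C\eta)^{d_n}\le(6C)^n\eta^{\delta n},$$
where $C\ge1$ does not depend on $\eta$. The bound is exponentially small when $\eta$ is small. ∎

**Lemma 4.** *Let $U_S\ge0$, $S\subset\{1,\dots,n\}$, be functions of the data with $EU_S^\alpha\le n^{C_\alpha}$ for every $\alpha\in(0,1)$. Then, for some $c>0$, it is typical that $E_*[U_{S^*}1\{D<d_n\}]\le e^{-cn}$.*

*Proof.* Call this quantity $R$, and let $c_1$ be the constant in Lemma 1(i). By subadditivity and concavity of $x^\alpha$,
$$ER^\alpha\le n^{C_\alpha}\sum_{|S|<d_n}P_*(S^*=S)^\alpha\le n^{C_\alpha}\,2^{n(1-\alpha)}e^{-c_1\alpha n}.$$
Take $c=c_1/2$ and $\alpha$ close to one, and apply Markov's inequality. ∎

**Proof of Theorem 1.** Work on $\mathcal E$ and the event of Lemma 3. We split the resamples into three groups.

Suppose first that $D\ge d_n$. By (A.2), $\ell_q\le F:=C(1+Y^\top\Pi Y/n)$ for all $q$. Since $E_*\pi_i^2\le C$, Minkowski's inequality gives $E_\infty F^2\le C$. By convexity, $\sup_\omega\Gamma^\circ(\omega)\le C$.

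The function $\ell(\omega)1\{D\ge d_n\}$ is a convex combination of the $M^2$ functions
$$n^{-1}(Y-\tilde\mu_q)^\top(Y-\tilde\mu_r)1\{D\ge d_n\},$$
each bounded in absolute value by $F$. Symmetrization and the sub-Gaussian maximal inequality show that, given the data,
$$E\sup_\omega\big|E_B[\ell(\omega)1\{D\ge d_n\}]-\Gamma^\circ(\omega)\big|\le C\big(B^{-1}\log M\big)^{1/2}.$$
This difference is zero when $B=\infty$.

Next let $R_B=E_B[U_{S^*}1\{D<d_n\}]$, with $U_S$ from Lemma 2 and $U_S=0$ for $|S|<k$. Its mean given the data is $R_\infty$, so $R_B=O_p(e^{-cn})$ by Lemma 4. The resamples with $k<D<d_n$ contribute at most $R_B$ to $\Gamma_B(\omega)$.

For the saturated resamples, Minkowski's inequality gives
$$\Big|\big(E_B[\ell(\omega)1\{D=k\}]\big)^{1/2}-\omega_MW_B^{1/2}\Big|\le R_B^{1/2}.$$
Their contribution thus differs from $\omega_M^2W_B$ by at most $R_B+2\omega_M(W_BR_B)^{1/2}$. Adding the three groups proves the theorem. ∎

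**Lemma 5.** *Let $\kappa>0$ and $0<\varepsilon<a<h(\kappa)$. It is typical that at least $Ne^{-(a+\varepsilon)n}$ sets $S$ of size $k$ satisfy $\ell_S\ge e^{(2a-\varepsilon)n}$.*

*Proof.* Put $t=e^{-an}$ and $n_1=\lceil\sqrt n\,\rceil$. Divide the observations into groups $G_0,G_1,G_2$ of sizes $n-2n_1$, $n_1$ and $n_1$. Let $x$ be an independent copy of $x_1$, and put $\phi(v)=P(|v^\top x|\le t)$. Let $\mathcal T$ be the family of sets $T\subset G_0\cup G_1$ of size $k-1$ with $\phi(v_T)\ge t/64$.

*Step 1: $\mathcal T$ is large.* Condition on $X_{G_0}$. Fix $T_0\subset G_0$ of size $k-2$ and $i\in G_1$. Let $Q$ be the projection on the plane orthogonal to the rows in $T_0$. Since $E\|Qx\|^2=2$, we have $P(\|Qx\|\le2)\ge1/2$.

Partition this plane into $\lceil2\pi/t\rceil\le8/t$ pairs of opposite sectors, each of angle at most $t/2$. By the Cauchy–Schwarz inequality, with probability at least $t/32$ the vectors $Qx_i$ and $Qx$ have norm at most 2 and lie in the same pair. In that case $|v_{T_0\cup\{i\}}^\top x|\le t$. So $\phi(v_{T_0\cup\{i\}})$ has conditional mean at least $t/32$. Because $\phi\le Kt$, the set $T_0\cup\{i\}$ belongs to $\mathcal T$ with conditional probability at least $c_2=1/(64K)$.

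Hence, with conditional probability at least $c_2/2$, this membership holds for a fraction at least $c_2/2$ of all $T_0$. These events are conditionally independent over $i\in G_1$. It is therefore typical that
$$|\mathcal T|\ge\frac{c_2}2\binom{n-2n_1}{k-2}=Ne^{-o(n)}. \tag{A.4}$$

*Step 2: most normals are well separated.* Choose $\delta\in(0,1/2)$ with $2h(\delta)<h(\kappa)-a$. Call two sets $T,T'$ of size $k-1$ *far* if $|T'\setminus T|\ge\delta n$. For each $T$, at most $e^{2h(\delta)n}$ sets are not far from it.

Apply (A.3) to the rows in $T'\setminus T$, conditionally on $X_T$, and take a union bound over at most $4^n$ pairs. For small $\eta_1>0$, it is typical that $\|X_{T'}v_T\|\ge\eta_1\sqrt n$ for all far pairs. Since $\|X_{T'}v_T\|\le\|X\|\sin(v_T,v_{T'})$, it is typical that
$$\sin(v_T,v_{T'})\ge\eta_1/A\quad\text{for all far }T,T'\in\mathcal T. \tag{A.5}$$

*Step 3: many submatrices are nearly singular.* Both (A.4) and (A.5) depend only on $X_{G_0\cup G_1}$. Condition on a value for which they hold. For $j\in G_2$, let
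$$Z_j=\#\{T\in\mathcal T:|v_T^\top x_j|\le t\}.$$
Its mean $\bar z$ is at least $|\mathcal T|t/64$, which exceeds $e^{2h(\delta)n}$. By Condition (C.3),
$$EZ_j^2\le e^{2h(\delta)n}\bar z+|\mathcal T|^2KAt^2/\eta_1\le C\bar z^2.$$
The Paley–Zygmund inequality gives $P(Z_j\ge\bar z/2)\ge c$, independently over $j\in G_2$. So it is typical that, for some $j\in G_2$, at least $Nte^{-o(n)}$ sets $S=T\cup\{j\}$ satisfy $|v_T^\top x_j|\le t$.

*Step 4: these sets have large errors.* Condition on $X$. For such a set $S$, the quantity $v_T^\top X_S^{-1}Y_S$ equals $y_j/(v_T^\top x_j)$ plus a term not involving $y_j$. Put $\gamma=e^{-\varepsilon n/4}$. Condition (C.4) gives
$$P\big(\|X_S^{-1}Y_S\|\le\gamma/t\mid X\big)\le2n^K\gamma .$$
By Markov's inequality, it is typical that at least half of these sets have $\|X_S^{-1}Y_S\|>\gamma/t$. For each of them, Lemma 3 applied to the full sample gives
$$\ell_S^{1/2}\ge\eta\gamma/t-A\ge e^{(a-\varepsilon/2)n}.$$
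This proves the lemma. ∎

**Proof of Theorem 2.** The frequencies $f_S$ in (1) are independent of the data and have mean $p/N$. For $\alpha<1/2$, Jensen's inequality gives $Ef_S^\alpha\le(p/N)^\alpha$. If $B$ is finite, then $Bf_S$ is an integer, so also $f_S^\alpha\le B^{1-\alpha}f_S$. Lemma 2 now yields
$$E\big(W_B^\alpha1_{\mathcal E}\big)\le n^{C_\alpha}\min\{N^{1-\alpha}p^\alpha,\ B^{1-\alpha}p\}. \tag{A.6}$$
Apply Markov's inequality and Lemma 1, with $\alpha$ close to $1/2$. This proves (i) and the upper bound in (ii).

For the lower bound, take $0<a<\min\{h(\kappa),b-J(\kappa)\}$ and $\varepsilon\in(0,a)$ with $a+\varepsilon<b-J(\kappa)$. On the event of Lemma 5, a replication has one of the sets counted there as its support with probability $p_1\ge pe^{-(a+\varepsilon)n}$. Since $Bp_1\to\infty$, the relative frequency of such replications is at least $p_1/2$ with probability tending to one. Then $W_B\ge pe^{(a-2\varepsilon)n}/2$. Let $\varepsilon$ decrease to zero and $a$ increase to its upper limit. ∎

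**Proof of Theorem 3.** Part (i) follows from Theorems 1 and 2(i).

For (ii), let $\gamma_0$ be the minimum of $\Gamma^\circ$ over $\omega_M=0$, and put $u=\hat\omega_{B,M}W_B^{1/2}$. By Theorem 1,
$$\Gamma^\circ(\hat\omega_B)+u^2-o_p(1)(1+u)\le\Gamma_B(\hat\omega_B)\le\gamma_0+o_p(1).$$
Hence $u=O_p(1)$ and $\Gamma^\circ(\hat\omega_B)\le\gamma_0+o_p(1)$. Theorem 2(ii) then gives $\hat\omega_{B,M}\to_p0$. Moving this weight to model 1 changes $(\Gamma^\circ)^{1/2}$ by at most $2\hat\omega_{B,M}\sup_\omega\Gamma^\circ(\omega)^{1/2}=o_p(1)$. This gives the reverse inequality. ∎

**Proof of Corollary 1.** Condition (C.4) holds for this model. Let $Q$ be the projection on the orthogonal complement of $XV_{M-1}$. On the event of Lemma 3,
$$\|Q\mu\|\ge\eta c_0\sqrt n,\qquad \|QY\|\ge\eta c_0\sqrt n-o_p(\sqrt n).$$

In case (i), Lemma 1(i) shows that all $B$ replications have $D\ge d_n$ with probability tending to one. The value of $\ell_M$ is $\sigma_n^2$ times its value for the response $\epsilon$. Applying (A.2) and Lemma 3 to that response gives $\Gamma_B(\omega_M^0)=O_p(\sigma_n^2)$. Now
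$$Q\Big(Y-\sum_q\omega_q\tilde\mu_q\Big)=(1-\omega_M)QY+\omega_MQ(Y-\tilde\mu_M).$$
Since $\Gamma_B(\hat\omega_B)\le\Gamma_B(\omega_M^0)$, Minkowski's inequality gives
$$(1-\hat\omega_{B,M})\|QY\|\le2\{n\Gamma_B(\omega_M^0)\}^{1/2}.$$
Thus $1-\hat\omega_{B,M}=O_p(\sigma_n)$, and
$$L_n(\hat\omega_B)^{1/2}\le\|\hat\mu_M-\mu\|+2(1-\hat\omega_{B,M})\|Y\|=O_p(\sigma_n\sqrt n).$$

In case (ii), Theorem 3 gives $\hat\omega_{B,M}\to_p0$. The claim follows from $L_n(\hat\omega_B)^{1/2}\ge\|Q\mu\|-\hat\omega_{B,M}\|Y\|$. ∎

**Proof of Theorem 4.** For (ii), repeat the proof of Theorem 1. The saturated group is now empty, and the new conditioning multiplies the other probabilities by $1+o(1)$.

For (i), regard each model in turn as the largest one. On $\mathcal E$, Lemma 2 gives $\ell_q\le U_{S,q}$ when $|S|>k_q$. The substitution rule gives $\ell_q\le A^2$ when $|S|<k_q$. Since $M\le n$, Lemma 4 applies to $U_S=A^2+\sum_{q:k_q<|S|}U_{S,q}$.

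Put $W_{(q)}=E_*[\ell_q1\{D=k_q\}]$. At most one model has $k_q=D$, so Minkowski's inequality gives, uniformly in $\omega$,
$$\big(E_*[\ell(\omega)1\{D<d_n\}]\big)^{1/2}=\Big(\sum_q\omega_q^2W_{(q)}\Big)^{1/2}+o_p(1). \tag{A.7}$$
The remaining part of $\check\Gamma(\omega)$ is $P_*(D\ge k)\,\Gamma^\circ(\omega)$.

By Lemma 1(iii), there is $c_3>0$ such that $|h-J|\ge2c_3$ at all points of $[0,\bar\kappa]$ at distance at least $\varepsilon$ from $\kappa_c$. Consider any sequence of models along which $k_q/n$ converges.

- If $k_q\le(\kappa_c-\varepsilon)n$, then (A.6) shows that $W_{(q)}\le e^{-c_3n}$ is typical.
- If $k_q\ge(\kappa_c+\varepsilon)n$, then Lemma 5 shows that $W_{(q)}\ge e^{c_3n}$ is typical.

Passing to convergent subsequences shows that the failure probabilities are $o(1/n)$ uniformly in $q$. By a union bound, these inequalities hold simultaneously on $\mathcal E$, outside an event of vanishing probability.

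The assertion about $\check\Gamma$ now follows from (A.7). In particular, $\check\Gamma(\check\omega)\le\check\Gamma(\omega_1^0)=O_p(1)$, so $\sum_q\check\omega_q^2W_{(q)}=O_p(1)$. By the Cauchy–Schwarz inequality, the total weight of the models with $k_q\ge(\kappa_c+\varepsilon)n$ is $O_p(\sqrt n\,e^{-c_3n/2})$. ∎

**Proof of Theorem 5.** We use Theorem 2.2 of Pillai and Meng (2016). It states that if $\xi\sim N(0,\Sigma)$, where $\Sigma$ is positive semidefinite with positive diagonal, and $w$ is a fixed probability vector, then
$$\sum_{i,j}\frac{w_iw_j\Sigma_{ij}}{\xi_i\xi_j}\sim\frac1{\chi_1^2}. \tag{A.8}$$

*Step 1: a Gaussian representation.* By invariance, assume that $\theta=0$, $\sigma=1$, and $Z=(X,Y)$ has independent standard normal entries. For $|S|=k$, let $\nu_S\in\mathbb R^{k+1}$ be a unit vector orthogonal to the rows of $Z_S$. Then
$$Y-XX_S^{-1}Y_S=Z\nu_S/\nu_{S,k+1}.$$

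Let $g\sim N(0,I_{k+1})$ be independent of everything else, and put $\xi_S=\nu_S^\top g$. By rotational invariance of $Z$, we may replace the last coordinate direction by $g/\|g\|$, jointly for all $S$. Therefore
$$\frac{W_B}{k(1-k/n)\Lambda_B}\stackrel{d}{=}\frac{\|g\|^2}{k}\sum_Sa_S\frac{w_S^2}{\xi_S^2},\qquad a_S=\frac{\|Z\nu_S\|^2}{n-k},\quad w_S=\Big(\frac{f_S}{\Lambda_B}\Big)^{1/2}.$$
The weights $w_S$ sum to one and are independent of $(Z,g)$. They are exchangeable over the $N$ sets, because the saturated supports are equally likely. Sets with $w_S=0$ are omitted from all sums. Also, $(n-k)a_S\sim\chi^2_{n-k}$.

A standard normal $\xi$ satisfies $E\min(1,t^2/\xi^2)\le2t$. Hence
$$E\min\Big\{1,\sum_S|a_S-1|\frac{w_S^2}{\xi_S^2}\Big\}\le2E\Big|\frac{\chi^2_{n-k}}{n-k}-1\Big|^{1/2}\to0 .$$
Since $\|g\|^2/k\to_p1$, it remains to find the limit of $\sum_Sw_S^2/\xi_S^2$. By (A.8), applied conditionally on $(Z,w)$, the variable $\|\sum_Sw_S\nu_S/\xi_S\|^2$ has exactly the law $1/\chi_1^2$. It thus suffices to prove
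$$\Big\|\sum_S\frac{w_S\nu_S}{\xi_S}\Big\|-\Big(\sum_S\frac{w_S^2}{\xi_S^2}\Big)^{1/2}\stackrel{p}{\longrightarrow}0. \tag{A.9}$$

*Step 2: the normals are nearly orthogonal on average.* For distinct sets $S,T$ of size $k$, let $c_{ST}=|\nu_S^\top\nu_T|$ and $s_{ST}=(1-c_{ST}^2)^{1/2}$. Define
$$\Delta=\sum_{S\ne T}c_{ST}\min\Big\{(w_Sw_T)^{1/2},\ \frac{w_Sw_T}{s_{ST}}\Big\}.$$
We claim that $E\Delta\to0$.

Put $r=|S\setminus T|$. Given the common rows, the lines spanned by $\nu_S$ and $\nu_T$ are independent and uniform in a space of dimension $r+1$. So $c_{ST}/s_{ST}$ has the law of $\chi_1/\chi_r$, with independent numerator and denominator. This gives $E(c_{ST}/s_{ST})\le Cr^{-1/2}$ for $r\ge2$, and $Es_{ST}^{-1/2}\le C$ for $r=1$. Exchangeability gives $E(w_Sw_T)\le1/\{N(N-1)\}$.

The pairs with $r\ge2$ therefore contribute at most $C$ times the average of $r^{-1/2}$ over distinct pairs. This average tends to zero, because for two independent uniform sets $r$ is hypergeometric, with mean $k(n-k)/n\to\infty$ and variance at most its mean.

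There are at most $Nn^2$ pairs with $r=1$. For these, bound the minimum by the geometric mean $(w_Sw_T)^{3/4}s_{ST}^{-1/2}$. By Jensen's inequality they contribute $O(n^2N^{-1/2})$. This tends to zero, since $N\ge\binom n5$ eventually. The claim follows.

*Step 3: the small terms.* Fix $\lambda\ge1$, and put $\psi_S=(w_S/\xi_S)1\{|\xi_S|>\lambda w_S\}$. Conditionally on $(Z,w)$, we have $E\psi_S^2\le w_S/\lambda$.

For $t>0$, the function $x^{-1}1\{|x|>t\}$ is square integrable. Its Fourier transform at $u$ has modulus
$$2\Big|\int_{t|u|}^\infty\frac{\sin x}{x}\,dx\Big|\le\pi .$$
The characteristic function of $(\xi_S,\xi_T)$ is positive and has integral $2\pi/s_{ST}$. Plancherel's identity and the Cauchy–Schwarz inequality thus give, conditionally on $(Z,w)$,
$$|E\psi_S\psi_T|\le\min\Big\{\frac{\pi w_Sw_T}{2s_{ST}},\ (w_Sw_T)^{1/2}\Big\}.$$
Consequently,
$$E\sum_S\psi_S^2\le\frac1\lambda,\qquad E\Big\|\sum_S\psi_S\nu_S\Big\|^2\le\frac1\lambda+2E\Delta. \tag{A.10}$$

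*Step 4: the large terms.* Let $\mathcal L=\{S:|\xi_S|\le\lambda w_S\}$. Bounding the normal densities by their maxima gives
$$P(S,T\in\mathcal L\mid Z,w)\le\lambda^2\min\{(w_Sw_T)^{1/2},\ w_Sw_T/s_{ST}\}.$$
Hence $\sum_{S\ne T\in\mathcal L}c_{ST}$ has mean at most $\lambda^2E\Delta\to0$. Also, $P(\max_Sw_S/|\xi_S|>u)\le1/u$ for every $u>0$. It follows that
$$\Big\|\sum_{S\in\mathcal L}\frac{w_S\nu_S}{\xi_S}\Big\|^2-\sum_{S\in\mathcal L}\frac{w_S^2}{\xi_S^2}\stackrel{p}{\longrightarrow}0 .$$
Combine this with (A.10) by the triangle inequality. Letting $n\to\infty$ and then $\lambda\to\infty$ proves (A.9).

*Step 5: the scale.* The identity $\Lambda_\infty=Np$ is immediate. For finite $B$, the integers $n_S=Bf_S$ satisfy
$$0\le\sum_Sn_S-\sum_Sn_S^{1/2}\le\sum_Sn_S(n_S-1).$$
The first sum is Binomial$(B,p)$, and the last has mean at most $B^2p^2/N$. If $Bp\to\infty$ and $Bp/N\to0$, then $\sum_Sn_S^{1/2}=Bp\{1+o_p(1)\}$. This gives $\Lambda_B/(Bp^2)\to_p1$. ∎

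**Proof of Corollary 2.** The number of surjections from $m$ draws onto $k$ observations lies between $k!\,k^{m-k}\ge e^{-k}k^m$ and $k^m$. Also, $P_*(D\ge k)\ge(1-k/n)^k$ and $\log N=k\log(n/k)+O(k)$. Hence $\log(Np)=(2k-m)\log(n/k)+O(k)$, and Theorem 5 completes the proof. ∎

**Verification of Conditions (C.2) and (C.3) for log-concave designs.** The norm bound follows from Adamczak et al. (2010), and an intercept adds at most $\sqrt n$ to $\|X\|$. The one- and two-dimensional marginals of a centered isotropic log-concave vector have densities at most $Ce^{-c\|w\|}$. The two-vector event in Condition (C.3) describes a centrally symmetric parallelogram $\mathcal P$ of area $4t^2/\sin(u,v)$. This settles the case without an intercept.

With an intercept, the projection of $x_i$ on the plane of $u,v$ can be written in orthonormal coordinates as $(a+\beta w_1,w_2)$. Here $a,\beta\ge0$, $a^2+\beta^2=1$, and $w$ satisfies the density bound above. If $\beta\ge1/2$, the projection has a bounded density.

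If $\beta<1/2$, consider the strip where the first coordinate has modulus at most $1/2$. It has probability zero when $\beta=0$. Otherwise the density on it is at most $C\beta^{-1}e^{-c/(3\beta)}$, which is bounded. Outside the strip, every vertical chord of $\mathcal P$ has length at most the area of $\mathcal P$, by convexity and symmetry. Integrating first over $w_2$ then gives the required bound. The one-vector bound follows from the same density estimate for $a+\beta w_1$ on $[-1/2,1/2]$. ∎
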